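\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{The Power of the Symmetric Learning Channel: an Exponential Separation from Noisy Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A physical neural system needs a learning channel to bring information about the targets to its deep synapses. Baldi, Sadowski, and Lu proposed to build this channel from the same non-linear neurons and the same learning rule as the forward network, with only random connections between the two. We prove that such a machine can be exponentially faster than backpropagation. Our machine has one hidden tanh layer per channel, strong lateral connections, large batches, and one constant learning rate. Under regularity assumptions, it learns in polynomial time every task in which a bounded number of hidden input directions can be partly decoded from a sufficiently strong, low-dimensional code in the targets. These tasks include most codes made of two high-frequency oscillations of a Gaussian input in dimension $d$, spread over polynomially many noisy outputs. On such codes, if averaged updates carry even exponentially small noise, backpropagation needs $e^{\Omega(d)}$ resources, for every architecture and every loss that is a sum over the outputs. So does every linear channel, every frozen one-layer channel, and every adaptive one-layer tanh channel of low gain. On Lipschitz tasks with one hidden Gaussian direction and no added output noise, the machine learns in polynomial time whatever any polynomial, noisy, Lipschitz rule can learn. Finally, a rule that always rests at the optimum must be linear in the error, and so forfeits the advantage.
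\end{abstract}

\section{Introduction}

A synapse can only use the signals that reach it. A learning machine must therefore contain a channel that carries information about the targets to its deep weights \cite{local}. Backpropagation (BP) is one such channel. It needs transposed weights, linear neurons, and a pairing between forward and backward neurons, all of which are awkward to realize physically.

Baldi, Sadowski, and Lu \cite{sym} asked whether the channel could be just another neural network. In their Architecture 9, the two channels have the same non-linear neurons and the same local rule, and they teach each other through random lateral connections. Their simulations of related architectures showed that learning tolerates non-linearity in the channel (LIN) and often tolerates adaptation (ADA). They singled out the combination of the two as a regime that needs further study, because learning could be followed by instability. Their theorems all concern linear channels.

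In that work, and in most of the work that followed, a channel is judged by how close it comes to BP. Here we ask whether LIN and ADA allow a machine to learn something that BP cannot. They do, and both are needed.

\begin{itemize}
\item {\bf The symmetric machine learns (Theorem 1).} With one hidden layer per channel, it learns in polynomial time every regular task whose boundedly many latent variables can be partly decoded from a sufficiently strong, centered, non-degenerate code of bounded dimension. All synapses, other than the fixed lateral ones, follow the rule of \cite{sym} at all times and at the same rate. The lateral connections must be strong and the batches large.
\item {\bf The other channels fail (Theorem 2).} On a natural family of such tasks, with noisy averaged updates, BP needs exponential resources for every architecture and every loss that is a sum over the outputs. The same holds for linear channels, for frozen one-layer channels, and for the symmetric machine itself if its channel keeps a low gain.
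\item {\bf No rule of the same kind learns more (Theorems 3 and 3').} Consider Lipschitz tasks with one Gaussian latent variable, a code of bounded dimension, and no added output noise. Whenever any polynomial, noisy, Lipschitz rule beats the constant predictor, the symmetric machine reaches a vanishing error in polynomial time.
\item {\bf The advantage has a price (Theorem 4).} A rule for which the optimal network is a fixed point under every noise distribution is linear in the error. It therefore falls under Theorem 2.
\end{itemize}

Sections 2 and 3 define the machine and its competitors. Section 4 contains the proofs, and Section 5 relates them to earlier work.

\section{The Symmetric Machine and its Tasks}

\subsection{Basic Notation}

An example is a pair $(I,T)\in\R^d\times\R^m$. The expectation $E$, the probability $\Pr$, and the $L^2$ norm $\|\cdot\|$ refer to a random example, unless a subscript says otherwise. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\sigma=\tanh$, and $\sign(0)=1$. For a vector $x$ we let $\tilde x=(x,1)$, so that a bias is the last weight of its neuron.

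\subsection{The Symmetric Machine}

The forward channel is an architecture ${\cal A}[d,N,m]$. The learning channel is a separate layer of $N$ neurons that receives the error:
\be
h_j=\sigma(a_j\cdot\tilde I),\qquad O=Bh,\qquad e=T-O,\qquad r_l=\sigma(c_l\cdot\tilde e).
\ee
Two independent, fixed random matrices $C'$ and $A'$ connect the hidden layers laterally. Each weight changes by the product of a teaching signal, the derivative of its own neuron, and its presynaptic activity:
\be
\begin{cases}
\Delta B=\eta\,E[e\,h^\top]\\
\Delta a_j=\eta\,E[(C'r)_j\,\sigma'(a_j\cdot\tilde I)\,\tilde I\,]\\
\Delta c_l=\eta\,E[(A'h)_l\,\sigma'(c_l\cdot\tilde e)\,\tilde e\,].
\end{cases}
\label{rule}
\ee
This is Architecture 9 of \cite{sym} with one hidden layer. No weight or derivative is transported, and no neuron is paired with another.

The three updates are simultaneous. We say that the machine has {\it precision} $\tau$ if each scalar expectation in (\ref{rule}) may be perturbed arbitrarily by at most $\tau$. We always take $\eta=1/N$ and $B(0)=0$. The entries of $A'$ and $C'$ are independent ${\cal N}(0,N\Gamma^2)$ variables, where $\Gamma$ is a large parameter. Thus $\eta C'_{jl}=\Gamma Q_{jl}/\sqrt N$ with $Q_{jl}$ standard normal.

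\subsection{Latent Variable Tasks}

Fix dimensions $k$ and $k'$. A task is generated by a latent variable $z\in\R^k$ and a code $y\in\R^{k'}$ with $|y|\le1$:
\be
I=Uz+\nu,\qquad T=\rho Vy+\xi .
\ee
The unknown matrices $U$ and $V$ have orthonormal columns, and $\rho\ge1$ is the amplitude of the code. The nuisance $\nu$ is centered, with $U^\top\nu=0$ and $E[\nu\nu^\top]\preceq Id$. The noise is $\xi\sim{\cal N}(0,s^2Id)$ with $0\le s\le1$. The three variables $(z,y)$, $\nu$, and $\xi$ are independent. Let $\Lambda\ge2$.

\head{Regular Tasks:} A task is regular if:
\begin{enumerate}
\item $Ez=0$, $E[zz^\top]\preceq Id$, and $E\exp(|z|/\Lambda)\le2$;
\item for every unit vector $v$, the variable $v\cdot z$ has a density bounded by $\Lambda$;
\item $G(z)=E[y\mid z]$ is a $\Lambda$-Lipschitz map from $\R^k$ to the unit ball.
\end{enumerate}

\head{Decodable Tasks:} A task is decodable at order $p$ if for every unit vector $v$ there is a $\Lambda$-Lipschitz function $D$ with
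\be
\Cov\big(D(y),(v\cdot z)^p\big)\ge1 .
\ee
The code need not determine $z$, and the machine is not given $D$.

\medskip
The best predictor of $T$ is $F=\rho VG(z)$. We measure the normalized excess error ${\cal E}=\rho^{-2}\|O-F\|^2$, and write ${\cal E}(n)$ for its value after $n$ steps.

\section{Backpropagation, its Variants, and Noisy Learners}

\subsection{Noisy Learners}

The lower bounds use a version of the statistical query model \cite{kearns}. A {\it noisy learner with budget $W$} asks at most $W$ queries. A query is a real function $\Psi(I,T)$. Its answer is $E\Psi$ plus an independent noise, uniform on $[-\tau,\tau]$, where $\tau\ge1/W$. The queries and the final predictor may depend in any way on earlier answers, on private randomness, and even on $V$. One training step of a network uses one query per synapse. This noise is among the perturbations allowed in Section 2.2, so our upper and lower bounds hold in a common model.

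\subsection{Restricted Queries}

Fix a list of at most $W$ matrices $\Pi$, independently of $U$ and $V$. Each has $m$ columns and at most $\sqrt m$ orthonormal rows. Define the {\it gain} of a weight vector $c\in\R^m$ as $\rho|V^\top c|$. A query is {\it restricted} if it is a sum of at most $W$ terms of the following kinds.
\begin{enumerate}
\item[(a)] $\varphi(I,\Pi T)$, where $\Pi$ is in the list and $\|\varphi(I,\Pi\xi)\|\le W$.
\item[(b)] $\varphi(I)\,\sigma_*(c\cdot T+b(I))\,\tilde T_i$, where $\|\varphi\|\le W$, $\sigma_*$ is $\sigma$ or $\sigma'$, the real function $b$ is arbitrary, and $c$ has gain at most $d$.
\end{enumerate}
As long as their terms obey these size bounds, the following algorithms ask only restricted queries. The forward network and its initialization are arbitrary.

\begin{itemize}
\item {\bf BP:} For a loss $\sum_i\ell_i(T_i,O_i)$, the gradient with respect to a weight $w$ is $\sum_i\partial_2\ell_i(T_i,O_i(I))\,\partial_wO_i(I)$. These terms are of kind (a), with coordinate projections.
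\item {\bf Linear Channels:} Any update that is affine in $T$ has the same form. This includes random backpropagation and its skipped and adaptive variants \cite{lillicrap,nokland,rbp}.
\item {\bf Frozen Channels:} A channel neuron with fixed weights $c$ computes a function of $(I,c\cdot T)$, whatever its transfer function. So one frozen layer with a linear readout gives terms of kind (a). So does a channel of any depth whose first layer is frozen and has at most $\sqrt m$ neurons.
\item {\bf Channels of Low Gain:} The hidden updates in (\ref{rule}) are sums of terms of kind (b), until the gain of some channel neuron exceeds $d$.
\end{itemize}

\section{Mathematical Analyses}

\subsection{General Considerations}

The machine learns in three stages, which arise without any schedule. The channel neurons first find the code and saturate. They then send the forward neurons into the latent subspace, where these saturate in turn. The output layer finally fits the targets. This subsection prepares the tools and treats the last stage.

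Let $0<\varepsilon\le1$ be the desired error and let $P\ge\Lambda/\varepsilon$. Implied constants depend only on $k$, $k'$, and the order $p$. Parameters are chosen in a fixed order: first the quantities written $P^{\pm O(1)}$, then $N$ as a large power of $P$, and last $\Gamma$ as a large power of $N$. We write $X\lesssim Y$ if $X\le N^{O(1)}Y$ with an exponent that does not depend on the choice of $\Gamma$.

Since $E[\tilde I\tilde I^\top]\preceq Id$, we have $\|a\cdot\tilde I\|\le|a|$ and $|E[\varphi\tilde I]|\le\|\varphi\|$. For real $S$ and $S'\ne0$, separating the case $|S-S'|\ge|S'|/2$ gives $|\sigma(S)-\sign S'|\le4(1+|S-S'|)/|S'|$. Hence, for random variables and any $\theta>0$:
\be
\|\sigma(S)-\sign S'\|\le2\Pr(|S'|\le\theta)^{1/2}+\frac{4(1+\|S-S'\|)}{\theta}.
\label{sat}
\ee
A centered normal density is less than $1$ outside $[-1/2,1/2]$, whatever its variance. So if $w_1,\dots,w_N$ are centered Gaussian vectors, Markov's inequality shows that with probability at least $1-2/N$:
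\be
\Pr\big(|w_l\cdot y+1|\le\Gamma^{-1/2}\big)\le N^2\Gamma^{-1/2}\quad\text{for all } l.
\label{anti}
\ee

The first lemma is a form of Barron's Fourier argument \cite{barron}.

\head{Lemma 1:} Let $L\ge2$, and let $f:\R^n\to\R$ be $L$-Lipschitz with $|f(0)|\le L$. There is a function $\alpha$ on $S^{n-1}\times(0,2L]$, with $|\alpha|\le L^{O_n(1)}$, such that
\be
\Big|f(x)-\iint\alpha(v,b)\sign(v\cdot x+b)\,dv\,db\Big|\le\frac1L\quad\text{for }|x|\le L .
\ee

\head{Proof:} Mollify $f$ at scale $L^{-2}$ and cut it off smoothly between the radii $L$ and $2L$. The result $f_0$ is within $1/L$ of $f$ on the ball of radius $L$. Its derivatives up to order $n+2$ are $L^{O_n(1)}$, so $|\hat f_0(\omega)|\le L^{O_n(1)}(1+|\omega|)^{-n-2}$. For $|t|\le L$ and $\varrho\ge0$:
\be
e^{i\varrho t}=\frac{\cos\varrho L}{L}\int_L^{2L}\sign(t+b)\,db+\frac{i\varrho}{2}\int_{-L}^{L}e^{-i\varrho b}\sign(t+b)\,db .
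\ee
Insert this in the inversion formula for $f_0$, with $\omega=\varrho v$ and $t=v\cdot x$. Integrate over $\varrho$ and take real parts. The integral is bounded because $\varrho^{n-1}(1+\varrho)^{-n-1}$ is integrable. Negative values of $b$ are removed by the change of variables $(v,b)\to(-v,-b)$. $\square$

\medskip
Random threshold neurons therefore detect any correlation that a Lipschitz function detects.

\head{Lemma 2:} Let $L\ge\Lambda$ and $w\sim{\cal N}(0,\lambda^2\Sigma^2)$, where $\Lambda^{-1}Id\preceq\Sigma\preceq Id$. Let $Z$ be a random variable with $\|Z\|\le L$. Suppose that $E[f(y)Z]\ge1$ for some $L$-Lipschitz $f$ with $|f(0)|\le L$. If $\lambda$ exceeds a suitable fixed power of $L$, then
\be
E_w\Big[\big(E[\sign(w\cdot y+1)\,Z]\big)^2\Big]\ge\lambda^{-O(1)} .
\ee

\head{Proof:} Apply Lemma 1 with $4L$, and discard the values $b<\Lambda/\lambda$. For large $\lambda$ the remaining integral $f_1$ is within $1/(2L)$ of $f$ on the unit ball. So $E[f_1(y)Z]\ge1/2$.

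Put $w=v/b$. The pair $(v,b)$ has density $b^{-k'-1}$ times the density of $w$, and the latter is $\Omega(\lambda^{-k'})$ for $|w|\le\lambda/\Lambda$. Thus $f_1(y)=E_w[\alpha_1(w)\sign(w\cdot y+1)]$ with $|\alpha_1|\le\lambda^{O(1)}$. The Cauchy--Schwarz inequality in $w$ gives the claim. $\square$

\head{The Reference Network:} For a regular task, apply Lemma 1 to each coordinate of $G$, with $L$ a large power of $P$. The region $|z|>L$ contributes at most $L^{O(1)}e^{-L/\Lambda}$ to the squared error. Replacing the integral by an average over $n_0$ random points adds $L^{O(1)}/n_0$ in expectation. So there are $L_0=P^{O(1)}$ and a function
\be
G_0(z)=\sum_{i=1}^{n_0}\alpha_i\sign(v_i\cdot z+b_i),\qquad\|G_0-G\|\le\sqrt\varepsilon/6,
\ee
in which $|v_i|=1$ and each of $n_0$, $\sum_i|\alpha_i|$, and $|b_i|$ is at most $L_0$. Define $\delta=P^{-O(1)}$ by $15\sqrt\Lambda\,L_0\,\delta^{1/3}=\sqrt\varepsilon/6$.

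Given $H\ge1$, we say that forward neuron $j$ {\it matches} unit $i$ if there is a real number $\Gamma_j$ with
\be
|\Gamma_j|\ge\Gamma/H\qquad\text{and}\qquad\big|a_j/\Gamma_j-(Uv_i,b_i)\big|\le\delta .
\ee

\head{Lemma 3:} Consider a regular task. Suppose that $|Q_{jl}|\le N$ for all $j,l$, that $\tau\sqrt{d+1}\le1$, and that $\tau\sqrt m\le\rho/N^2$. Suppose that at some time $n_1\le2$ every unit is matched by at least $N/H$ neurons. If $N$ exceeds a suitable fixed power of $PH$, and $\Gamma\ge N^{15}$, then
\be
\frac1N\sum_{n=0}^{N-1}{\cal E}(n)\le\varepsilon .
\label{goal}
\ee

\head{Proof:} We first show that saturation holds a matching neuron in place. While $|a_j/\Gamma_j-(Uv_i,b_i)|\le2\delta$, the variable $a_j\cdot\tilde I$ has a density bounded by $2\Lambda/|\Gamma_j|$. Since $\int\sigma'^2=4/3$, this gives $\|\sigma'(a_j\cdot\tilde I)\|^2\le3\Lambda H/\Gamma$. Whatever the channel does, $|r_l|\le1$, and so
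\be
|\Delta a_j|\le N^{3/2}\sqrt{3\Lambda H\Gamma}+1\le3N^{5/2}\sqrt\Gamma .
\ee
In $N$ steps the neuron moves by at most $\Gamma/N^2\le\delta|\Gamma_j|$. The bound $2\delta$ therefore holds for $n_1\le n\le N$. By (\ref{sat}) with $\theta=|\Gamma_j|\delta^{2/3}$, at all these times:
\be
\|\sign(\Gamma_j)h_j-\sign(v_i\cdot z+b_i)\|\le15\sqrt\Lambda\,\delta^{1/3}.
\ee
In $\rho VG_0$, replace each unit by the average of $\sign(\Gamma_j)h_j$ over its matching neurons. This defines a fixed matrix $B^*$ with $|B^*|\le\rho L_0\sqrt{H/N}$. Its residual $Z_n^*=F-B^*h(n)$ satisfies $\|Z_n^*\|^2\le\rho^2\varepsilon/9$ for $n_1\le n\le N$.

The rest is the standard analysis of the delta rule \cite{clw}. Let $Z_n=F-B(n)h(n)$, and let $B^+=B(n)+\eta E[Z_nh^\top]$ be the unperturbed update. Then $|B(n+1)-B^+|\le\tau\sqrt{m/N}$. Because $0\preceq\eta E[hh^\top]\preceq Id$ and $|\eta E[Fh^\top]|\le\rho/\sqrt N$, we have
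\be
|B(n)|\le2n\rho/\sqrt N .
\label{Bbound}
\ee
Using $(B(n)-B^*)h=Z_n^*-Z_n$ and $|E[Z_nh^\top]|^2\le N\|Z_n\|^2$, we get
\be
|B^+-B^*|^2-|B(n)-B^*|^2\le\eta\big(2E[Z_n\cdot Z_n^*]-\|Z_n\|^2\big)\le\eta\big(2\|Z_n^*\|^2-\tfrac12\|Z_n\|^2\big).
\ee
Replacing $B^+$ by $B(n+1)$ increases the left side by at most $6\rho\tau\sqrt m\le6\rho^2/N^2$. Now sum over $n_1\le n<N$, and use ${\cal E}(n)\le(2n+1)^2$ for $n<n_1$. The left side of (\ref{goal}) is at most
\be
\frac{4\varepsilon}{9}+\frac{22+2(4+L_0\sqrt H)^2}{N}\le\varepsilon .\qquad\square
\ee

Both lower bounds rest on the next lemma. In it, $k=1$, the input is $I\sim{\cal N}(0,Id)$, and $z=u\cdot I$ with $u$ uniform on the unit sphere.

\head{Lemma 4:} (i) Let $\varphi$ and $f$ be square integrable, possibly complex, and not depend on $u$. With $u'$ an independent copy of $u$,
\be
E_u\big|E[\varphi(I)f(u\cdot I)]\big|^2\le\|\varphi\|^2\,E_{u,u'}\big|E[f(u\cdot I)\overline{f(u'\cdot I)}]\big| .
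\ee
(ii) Suppose that every query $\Psi$ that a noisy learner can ask has a reference value $\Psi_0$, not depending on $u$, with $E_u|E\Psi-\Psi_0|\le\Delta$. Then the learner can be coupled to a run that is independent of $u$, so that the two runs coincide with probability at least $1-W^2\Delta$.

\head{Proof:} (i) Let ${\cal T}$ map $\varphi$ to the function $u\mapsto E[\varphi(I)f(u\cdot I)]$. The kernel of ${\cal TT}^*$ is $E[f(u\cdot I)\overline{f(u'\cdot I)}]$. It depends only on $u\cdot u'$, so Schur's test gives the bound.

(ii) Run the learner on the reference values plus noise. This run is independent of $u$. Two uniform laws of width $2\tau$ whose centers differ by $t$ are at total variation distance at most $|t|/2\tau$. Couple the answers one at a time. The runs separate with probability at most $W\Delta/2\tau\le W^2\Delta$. $\square$

\subsection{Tasks That Are Decodable at Order One}

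\head{Initialization of the System:} The forward weights start at zero, with unit biases, and the channel starts almost silent. With independent $\gamma_l\sim{\cal N}(0,Id_m)$:
\be
a_j(0)=(0,1),\qquad c_l(0)=(\iota\gamma_l,\beta),\qquad\beta=\Gamma^{-2},\qquad\iota=\frac{\lambda}{2\rho^3\tanh\beta}.
\label{init}
\ee

\head{Theorem 1:} For all $k,k'$ there are integers $K_1,K_2,K_3$ with the following property. Let $P=\Lambda/\varepsilon$, $\lambda=P^{K_1}$, $N=\lceil P^{K_2}\rceil$, and $\Gamma=N^{K_3}$. Consider a regular task that is decodable at order one, and suppose that
\be
Ey=0,\qquad\Sigma=E[yy^\top]\succeq\Lambda^{-1}Id,\qquad\rho\ge\max(\Gamma^5,m^{1/4}).
\ee
Run (\ref{rule}) from (\ref{init}) with precision $\tau\le\rho^{-3}d^{-1/2}$. Then, with probability at least $1-\varepsilon$ over the initial and lateral weights, the mean of ${\cal E}$ over the first $N$ steps is at most $\varepsilon$.

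\head{Proof:} Let $w_l=-\lambda\Sigma V^\top\gamma_l$, which has law ${\cal N}(0,\lambda^2\Sigma^2)$. At time $0$ we have $\eta(A'h)_l=\Gamma\chi_l$, with independent $\chi_l\sim{\cal N}(0,\tanh^21)$. With probability $1-O(1/N)$, inequality (\ref{anti}) holds and, for all $j$ and $l$:
\be
|\gamma_l|\le N\sqrt m,\qquad|V^\top\gamma_l|\le N,\qquad N^{-2}\le|\chi_l|\le N,\qquad|Q_{jl}|\le N .
\ee
We work on this event.

\head{Step 1: The Channel Finds the Code.} At time $0$ the error is $e=T$. Drop the index $l$ and write $\iota\gamma\cdot T=X=X'+X''$, where $X'=\iota\rho(V^\top\gamma)\cdot y$ and $X''=\iota\gamma\cdot\xi$ are independent. Since $\sqrt m\le\rho^2$:
\be
|X'|\lesssim\Gamma^2/\rho^2,\qquad\|X''\|\lesssim\Gamma^2/\rho\le\Gamma^{-3}.
\ee
Thus $\|r_l(0)\|\lesssim\Gamma^{-2}$, and the forward neurons barely move:
\be
|a_j(1)-a_j(0)|\lesssim1/\Gamma .
\label{still}
\ee
Because $ET=0$ and $h(0)$ is constant, $B(1)$ consists only of the perturbation. Hence $|O(1)|\le\tau\sqrt m\le1/\rho$.

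For the channel, let $\hat w=\rho^2E[\sigma'(\beta+X)y]$. Expand to first order in $X'$. The constant term vanishes because $Ey=0$, and $E\sigma''(\beta+X'')=\sigma''(\beta)+O(\|X''\|)$. Since $\sigma''=-2\sigma\sigma'$, the main term is $\rho^3\iota\,\sigma''(\beta)\Sigma V^\top\gamma=\sigma'(\beta)w$. Therefore
\be
|\hat w-\sigma'(\beta)w|\lesssim\rho^2\big(\|X''\|\sup|X'|+\sup|X'|^2\big)\lesssim\Gamma^4/\rho\le1/\Gamma .
\ee
Gaussian integration by parts gives $E[\sigma'(\beta+X)\xi]=\kappa\iota\gamma$ with $|\kappa|\le1$. So the vector $\pi=E[\sigma'(\beta+X)\tilde T]$ has $|\pi|\lesssim1$ and satisfies
\be
\pi\cdot\tilde T=\hat w\cdot y+\rho^{-1}\hat w\cdot V^\top\xi+\kappa X+E\sigma'(\beta+X).
\ee
It follows that $\|\pi\cdot\tilde T-\sigma'(\beta)(w\cdot y+1)\|\lesssim1/\Gamma$.

The new weight vector is $c(0)+\Gamma\chi\pi$ plus a perturbation. The perturbation changes $c\cdot\tilde T$ by at most $\tau\sqrt{m+1}\sqrt{\rho^2+1}\le2$ in $L^2$. Replacing $T$ by $T-O(1)$ changes it by at most $|c(1)|/\rho\lesssim1$. Thus at time $1$:
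\be
\|c_l(1)\cdot\tilde e-\Gamma\chi_l\sigma'(\beta)(w_l\cdot y+1)\|\lesssim1 .
\ee
By (\ref{anti}), and (\ref{sat}) with $\theta=\Gamma^{1/2}|\chi_l|\sigma'(\beta)$:
\be
\|r_l(1)-\sign(\chi_l)\sign(w_l\cdot y+1)\|\lesssim\Gamma^{-1/4}.
\label{channel}
\ee
Each channel neuron is now a random threshold function of the code, with the output noise filtered out.

\head{Step 2: The Forward Neurons Find the Latent Subspace.} Define
\be
\mu(w)=E[\sign(w\cdot y+1)\,\tilde z],\qquad g_j=\frac1{\sqrt N}\sum_lQ_{jl}\sign(\chi_l)\,\mu(w_l).
\ee
Let $\tilde U(v,b)=(Uv,b)$. The nuisance is centered and independent of $y$, so $E[\sign(w\cdot y+1)\tilde I]=\tilde U\mu(w)$. By (\ref{still}) and (\ref{channel}), the second update gives
\be
|a_j(2)-\Gamma\sigma'(1)\,\tilde Ug_j|\lesssim\Gamma^{3/4}.
\label{second}
\ee
The matrix $Q$ is independent of the $w_l$ and $\chi_l$. Given these variables alone, the $g_j$ are independent ${\cal N}(0,M)$ vectors, with $M=N^{-1}\sum_l\mu(w_l)\mu(w_l)^\top$. Since $|\mu(w)|\le1$, we have $M\preceq Id$.

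To bound $M$ below, let $(v,b)$ be a unit vector and $Z=v\cdot z+b$. Let $D$ be a decoder for the direction of $v$, and put $f=|v|(D-ED(y))+b$. Then $E[f(y)Z]\ge|v|^2+b^2=1$. Lemma 2 with $L=2\Lambda$ fixes $K_1$, and shows that $E_w[\mu\mu^\top]\succeq2\vartheta\,Id$ for some $\vartheta=P^{-O(1)}$. By Chebyshev's inequality, $M\succeq\vartheta\,Id$ with probability at least $1-1/(N\vartheta^2)$.

In that case the density of $g_j$ is $\Omega(1)$ on the ball of radius $\sqrt\vartheta$. Let $t=\sqrt\vartheta/4L_0$. For each unit $i$, the event $|g_j-t(v_i,b_i)|\le t\delta/2$ has probability $\Omega((t\delta)^{k+1})$. Choose $H=P^{O(1)}$ so that this probability is at least $2/H$, and so that $\sigma'(1)t\ge1/H$. With probability at least $1-2L_0H/N$, each of these events occurs for at least $N/H$ neurons.

\head{Step 3: The Output Layer Fits the Targets.} Choose $K_2$ so that all the exceptional probabilities sum to at most $\varepsilon$, and so that $N$ is large enough for Lemma 3. Then choose $K_3\ge15$ so that the error in (\ref{second}) is at most $\delta\Gamma/2H$. The neurons found in Step 2 match their units at time $2$, with $\Gamma_j=\Gamma\sigma'(1)t$. Lemma 3 completes the proof. $\square$

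\head{Remark:} The expectations can be replaced by averages over fresh mini-batches of size $(\rho d)^{O(1)}$. Indeed, with high probability all lateral weights are $\rho^{O(1)}$. By (\ref{Bbound}), every quantity averaged in (\ref{rule}) then has second moment $\rho^{O(1)}$, as long as the earlier perturbations were at most $\tau$. Chebyshev's inequality and a union bound give precision $\tau$, at the cost of another $\varepsilon$ in probability.

\subsection{Grid Tasks: an Exponential Separation}

\head{Derivation of the Task:} Let $I\sim{\cal N}(0,Id)$ and $z=u\cdot I$. The code represents $z$ by two phases, as two modules of grid cells represent a position \cite{grid}. With $\phi=(\omega_1z,\omega_2z)$:
\be
y(\phi)=\tfrac12\big(\cos\phi_1-e^{-\omega_1^2/2},\ \sin\phi_1,\ \cos\phi_2-e^{-\omega_2^2/2},\ \sin\phi_2\big).
\ee
The two constants center $y$. We take $s=1$ and $m=\rho^4$ for an integer $\rho$, and draw $u$ and $V$ uniformly and independently. A single output is then mostly noise, although the population carries the code accurately. The predictor $O=0$ has ${\cal E}\le1/2$.

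\head{Theorem 2:} Fix $K$, let $d$ be sufficiently large, and let $d\le\rho\le d^K$. For all but a fraction $5/d$ of the pairs $(\omega_1,\omega_2)\in[d^6,2d^6]^2$, the following hold.
\begin{enumerate}
\item[(i)] With $\Lambda=d^{19}$, the grid task is regular and decodable at order one, and $\Sigma\succeq\Lambda^{-1}Id$.
\item[(ii)] Every noisy learner with budget $W=e^{d/100}$ and restricted queries has ${\cal E}\ge0.49$, with probability at least $1-e^{-d/100}$ over $u$, $V$, and the run.
\end{enumerate}

\head{Proof:} {\it The frequencies.} Let $R=d^6$. For integers $(p,q)\ne(0,0)$, the fraction of pairs with $|p\omega_1+q\omega_2|\le t$ is at most $2t/R$. So outside a fraction $4/d+162/R\le5/d$ of the pairs, we have both
\begin{align}
|p\omega_1+q\omega_2|&\ge d&&\text{for }0<|p|+|q|<d^2,\label{gap}\\
|p\omega_1+q\omega_2|&\ge R^{-2}&&\text{for }0<\max(|p|,|q|)\le4R.\label{dioph}
\end{align}

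{\it Part (i).} The code is $2R$-Lipschitz in $z$, so the task is regular. By (\ref{gap}), $\Sigma=\frac18Id+O(e^{-d^2/2})$.

The $(4R+1)^2$ numbers $p\omega_1+q\omega_2$ with $0\le p,q\le4R$ lie in $[0,16R^2]$, so two of them differ by at most $1$. By (\ref{dioph}), an integer multiple of this difference is a frequency
\be
\omega_0=p\omega_1+q\omega_2\in[1/2,1],\qquad|p|+|q|\le8R^3 .
\ee
The numbers $\zeta_1=e^{i\phi_1}$ and $\zeta_2=e^{i\phi_2}$ are $2$-Lipschitz affine functions of $y$. Let $D=3\,{\rm Im}(\zeta_1^p\zeta_2^q)$, where negative powers stand for powers of the conjugate. Extend $D$ to $\R^4$ by first projecting $\zeta_1$ and $\zeta_2$ onto the unit disk. Then $D$ is $48R^3$-Lipschitz, and $E[D(y)z]=3\omega_0e^{-\omega_0^2/2}\ge1$. Both $D$ and $-D$ are therefore decoders, for $v=1$ and $v=-1$ respectively.

{\it Part (ii).} A uniform unit vector in $\R^m$ has squared projection larger than $4n/m$ on a fixed $n$-dimensional subspace with probability at most $e^{-n/2}$ \cite[Lemma 2.2]{dg}. Apply this to the four columns of $V$, with $n=\sqrt m=\rho^2$. Except with probability $4We^{-\sqrt m/2}$, we have $|\rho\Pi V|\le4$ for every $\Pi$ in the list. Fix such a $V$.

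For a restricted query $\Psi$, treat the phases as free variables and average over the noise:
\be
\Phi(I,\phi)=E_\xi\,\Psi(I,\rho Vy(\phi)+\xi).
\ee
This function does not depend on $u$. We claim that it extends analytically to the strip $|{\rm Im}\,\phi_1|,|{\rm Im}\,\phi_2|\le1/2d$. On this strip, $|y|\le1$ and $|{\rm Im}\,y|\le1/2d$.

For a term of kind (a), put $v=\rho\Pi Vy(\phi)$ and $\xi'=\Pi\xi$. Then
\be
E_\xi\,\varphi(I,v+\xi')=E_\xi\big[\varphi(I,\xi')\,e^{v\cdot\xi'-v\cdot v/2}\big].
\ee
This is an entire function of $v$, and the exponential factor has $L^2$ norm $e^{|v|^2/2}\le e^8$. For a term of kind (b), the argument of $\sigma_*$ has imaginary part at most $1/2$. There $\sigma_*$ is analytic and bounded by $2$, so the averaged term is at most $4\rho|\varphi(I)|$.

Thus $\Phi$ is bounded on the strip by a function of $I$ of norm at most $e^8\rho W^2$. Shifting contours gives an absolutely convergent expansion
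\be
\Phi(I,\phi)=\sum_{p,q}\Phi_{pq}(I)\,e^{i(p\phi_1+q\phi_2)},\qquad\|\Phi_{pq}\|\le e^8\rho W^2e^{-(|p|+|q|)/2d}.
\ee
Take $\Psi_0=E\Phi_{00}$ as the reference value. Then
\be
E\Psi-\Psi_0=\sum_{(p,q)\ne(0,0)}E\big[\Phi_{pq}(I)\,e^{i(p\omega_1+q\omega_2)u\cdot I}\big].
\ee
The terms with $|p|+|q|\ge d^2$ sum to at most $d^{O_K(1)}W^2e^{-d/2}$. There are fewer than $2d^4$ other terms, and by (\ref{gap}) each has a frequency $|\omega|\ge d$. For $f(z)=e^{i\omega z}$, the kernel in Lemma 4(i) is $e^{-\omega^2|u-u'|^2/2}$. This is at most $e^{-d^2/2}$ unless $u\cdot u'>1/2$, which has probability at most $e^{-d/8}$. So
\be
E_u\big|E[\varphi(I)e^{i\omega u\cdot I}]\big|\le2e^{-d/16}\|\varphi\|\qquad\text{for }|\omega|\ge d .
\label{fast}
\ee
Hence $E_u|E\Psi-\Psi_0|\le d^{O_K(1)}W^2e^{-d/16}$. By Lemma 4(ii), except with probability $d^{O_K(1)}W^4e^{-d/16}$, the learner returns the same predictor $O$ as a run that is independent of $u$.

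If $\|O\|$ is infinite, so is ${\cal E}$. Otherwise ${\cal E}\ge\|y\|^2-\varrho^2$, where $\varrho=E[O\cdot Vy]/\|O\|$, and $\varrho=0$ if $O=0$. By (\ref{fast}), $E_u|\varrho|=O(e^{-d/16})$. So $|\varrho|\le e^{-d/32}$ except with probability $O(e^{-d/32})$. Finally $\|y\|^2\to1/2$, and the three exceptional probabilities sum to less than $e^{-d/100}$ for large $d$. $\square$

\head{Corollary:} In Theorem 1 take $\Lambda=d^{19}$, $\varepsilon=1/d$, and $\rho=\Gamma^5$. For all but a fraction $5/d$ of the frequency pairs, and with probability at least $1-1/d$, the symmetric machine learns the grid task to mean error $1/d$. Its size, its number of steps, and $1/\tau$ are polynomial in $d$. On the same task, with noisy averaged updates and a budget of $e^{d/100}$, each algorithm listed in Section 3.2 has error at least $0.49$ with probability at least $1-e^{-d/100}$.

\medskip
In particular, the machine fails if its channel is made linear, or is frozen, or is stopped before one of its neurons exceeds gain $d$.

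\subsection{One Latent Variable: Any Order, and Optimality}

We now take $k=1$, $s=0$, and $\rho=1$, and write $u$ for the single column of $U$. Without output noise, a random channel of high gain sees the code from the start. Small random forward weights then give access to decoders of every order.

\head{Initialization of the System:} With independent standard normal vectors $\gamma_l\in\R^m$ and $\gamma'_j\in\R^d$:
\be
a_j(0)=(\iota\gamma'_j,1),\qquad c_l(0)=\Gamma(\lambda\gamma_l,1).
\label{init2}
\ee

\head{Theorem 3:} Fix $k'$ and $p$, and let $P=d\Lambda/\varepsilon$. There are values of $\lambda$, $1/\iota$, $N$, and $\Gamma$, all $P^{O(1)}$, with the following property. Consider any regular task with $k=1$, $s=0$, and $\rho=1$ that is decodable at order $p$. Run (\ref{rule}) from (\ref{init2}) with precision $\tau\le N^{-2}(d+m)^{-1/2}$. Then (\ref{goal}) holds with probability at least $1-\varepsilon$.

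\head{Proof:} Let $w_l=\lambda V^\top\gamma_l$ and $\bar r_l=\sign(w_l\cdot y+1)$. With probability $1-O(1/N)$, inequality (\ref{anti}) holds and all $|Q_{jl}|\le N$. Then $\|r_l(0)-\bar r_l\|\lesssim\Gamma^{-1/4}$ by (\ref{sat}). So every neuron with $|a_j(0)|\le2$ satisfies
\be
|a_j(1)-\Gamma g_j|\lesssim\Gamma^{3/4},\quad g_j=E[\psi_j\,\sigma'(a_j(0)\cdot\tilde I)\,\tilde I\,],\quad\psi_j=\frac1{\sqrt N}\sum_lQ_{jl}\bar r_l .
\label{first}
\ee
Choose $\lambda$ by Lemma 2, applied to $\Sigma=Id$, $Z=z^p-Ez^p$, and $f=D-D(0)$. By Chebyshev's inequality there is $\vartheta=P^{-O(1)}$ such that, with probability $1-P^{O(1)}/N$:
\be
\frac1N\sum_l\Cov(\bar r_l,z^p)^2\ge\vartheta\qquad\text{and}\qquad\frac1N\,\#\{l:|w_l|<1\}\ge\vartheta .
\ee
Condition on such $w_l$. The $g_j$ are then independent and identically distributed, and we drop the index $j$. We show that $g$ points close to any given unit with probability $P^{-O(1)}$.

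{\it The teaching signal.} A channel neuron with $|w_l|<1$ has $\bar r_l\equiv1$. Write $\psi=\psi^c+\psi'+\psi''$, where $\psi^c=\psi-E\psi$, the number $\psi''$ is the contribution of these constant neurons, and $\psi'$ is the mean of the rest. Then $\psi''$ is centered normal with variance in $[\vartheta,1]$, and is independent of $(\psi^c,\psi')$.

Let $\mu_n=E[\psi^cz^n]$. The vector $(\psi',\mu_1,\dots,\mu_p)$ is the image of a standard normal vector in $\R^{p+1}$ under a matrix of norm $P^{O(1)}$. The last row of this matrix has length at least $\sqrt\vartheta$. Require the standard vector to lie within $t/2$ of the point at distance $t$ along that row, for a small $t=P^{-O(1)}$. Also, $\|\psi^c\|^2$ has mean at most $1$, so Markov's inequality applies to it. We obtain $R=P^{O(1)}$, not depending on $\iota$, such that with probability at least $1/R$:
\be
|\psi'|+\sum_{n=1}^p|\mu_n|\le\frac{\sqrt\vartheta}{L_0},\qquad|\mu_p|\ge\frac1R,\qquad\|\psi^c\|\le R .
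\label{signal}
\ee

{\it The weights.} Write $\iota\gamma'=\iota xu+a_\perp$, where $x\sim{\cal N}(0,1)$ and $a_\perp\perp u$ are independent. With probability at least $3/4$ we have $|a_\perp|\le2\iota\sqrt d$. In that case
\be
\kappa_n=E\,\sigma^{(n)}(1+a_\perp\cdot\nu)=\sigma^{(n)}(1)+O(\iota\sqrt d).
\ee
Each $\sigma^{(n)}(1)$ is non-zero, since it is a non-zero integer polynomial evaluated at the transcendental number $\tanh1$. Define
\be
X=\sum_{n=1}^p\frac{\kappa_n\mu_n(\iota x)^{n-1}}{(n-1)!},\qquad Y=\sum_{n=1}^p|\mu_n|\,\iota^{n-1}\ge\frac{\iota^{p-1}}R .
\ee
For small $\iota\sqrt d$, the coefficients of the polynomial $X(x)$ have total size $\Theta(Y)$. On $[0,1]$ its maximum modulus is then $\Theta(Y)$ and its derivative is $O(Y)$. So with probability $\Omega(1)$ we have $x\in[0,1]$ and $|X|=\Theta(Y)$.

Expand $\sigma'(1+a_\perp\cdot\nu+\iota xz)$ to order $p-1$ in $\iota xz$, and write $\tilde I=z(u,0)+(\nu,1)$. Recall that $\nu$ is independent of $(z,y)$. In $E[\psi^c\sigma'\tilde I]$, the part $z(u,0)$ contributes $X(u,0)$. The part $(\nu,1)$ contributes $O(\iota Y)$, because its term of order zero vanishes. The Taylor remainder contributes $\iota^pR\Lambda^{O(1)}\le\iota YR^2\Lambda^{O(1)}$. Adding the constant part of $\psi$ gives
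\be
g=\big(Xu,\ \sigma'(1)(\psi'+\psi'')\big)+O\big(\iota R^2\Lambda^{O(1)}|X|+\iota\sqrt d\,|\psi'+\psi''|\big).
\label{expand}
\ee

{\it The bias.} Fix a unit $(v_i,b_i)$, where now $v_i=\pm1$. The condition
\be
|\sigma'(1)(\psi'+\psi'')-v_ib_iX|\le\delta|X|/4
\ee
places $\psi''$ in an interval of length $\Omega(\delta Y)$. By (\ref{signal}) this interval lies within $O(\sqrt\vartheta)$ of the origin, where the density of $\psi''$ is $\Omega(1)$. Under this condition $|\psi'+\psi''|=O(L_0|X|)$. Now choose $\iota=P^{-O(1)}$ so that the error in (\ref{expand}) is at most $\delta|X|/4$.

Altogether there is $H=P^{O(1)}$ such that, with probability at least $2/H$,
\be
|a(0)|\le2,\qquad|X|\ge1/H,\qquad\big|g/(v_iX)-(uv_i,b_i)\big|\le\delta/2 .
\ee
Choose $N$ and then $\Gamma$ as in Step 3 of Theorem 1. By (\ref{first}), with probability at least $1-\varepsilon$ every unit is matched at time $1$ by at least $N/H$ neurons, with $\Gamma_j=\Gamma v_iX$. Lemma 3 applies. $\square$

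\medskip
Decodability at some bounded order is also necessary, for any rule. Call a query {\it Lipschitz} if there is a function $\bar\Psi(I)$ with $\|\bar\Psi\|\le W$ that bounds both the size and the Lipschitz constant of $T\mapsto\Psi(I,T)$ on the unit ball. Such queries need not be local, and may come from a channel of any depth.

\head{Theorem 3':} Fix $k'$ and an integer $K\ge1$, and let $J=4(k'+2)(3K+2)$. Consider a task with $I\sim{\cal N}(0,Id)$, $z=u\cdot I$ for a uniform $u$, $s=0$, and $\rho=1$. Suppose that $G$ is $d^K$-Lipschitz and that $m\le d^K$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] With probability at least $1-1/d$, the symmetric machine reaches mean error $1/d$, with size, number of steps, and $1/\tau$ polynomial in $d$.
\item[(ii)] Every noisy learner with budget $W=d^K$ and Lipschitz queries has ${\cal E}\ge\|G-EG\|^2-1/d$ with probability $1-O(1/d)$. That is, it does essentially no better than a constant.
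\end{enumerate}
The polynomial and the implied constant depend only on $k'$ and $K$.

\head{Proof:} If the task is decodable at some order $p\le J$ with $\Lambda=d^J$, then Theorem 3 gives (i). Otherwise, every $L$-Lipschitz function $D$ has $|\Cov(D(y),z^p)|\le Ld^{-J}$ for all $p\le J$.

Suppose also that $|D|\le1\le L$, and let $f(z)=E[D(y)\mid z]$. The Hermite components of $f$ of degrees $1$ to $J$ have total norm $O(Ld^{-J})$. For the part of higher degree, the kernel in Lemma 4(i) is at most $|u\cdot u'|^J$, whose mean is $O(d^{-J/2})$. Hence, for every $\varphi$ that does not depend on $u$:
\be
E_u\big|\Cov(\varphi(I),D(y))\big|=O\big(L\,d^{-J/4}\|\varphi\|\big).
\label{blind}
\ee

Give a query the reference value $\Psi_0=E\Psi(I,Vy')$, where $y'$ is an independent copy of $y$. Let $\theta=d^{-3K-2}$. Take a partition of unity on the unit ball of $\R^{k'}$ by $O(\theta^{-k'})$ functions $D_i$, each $O(1/\theta)$-Lipschitz and supported within distance $\theta$ of a point $y_i$ of the ball. Replacing $\Psi(I,Vy)$ by $\sum_i\Psi(I,Vy_i)D_i(y)$ changes each of $E\Psi$ and $\Psi_0$ by at most $W\theta$. By (\ref{blind}) and the choice of $J$:
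\be
E_u|E\Psi-\Psi_0|\le2W\theta+O\big(W\theta^{-k'-1}d^{-J/4}\big)=O(W\theta).
\ee
By Lemma 4(ii), except with probability $O(W^3\theta)=O(d^{-2})$, the learner returns the same predictor $O$ as a run that is independent of $u$. We may assume that $O$ is square integrable and not constant. Then ${\cal E}\ge\|G-EG\|^2-\varrho^2$, where $\varrho=E[(O-EO)\cdot Vy]/\|O-EO\|$. Applying (\ref{blind}) to the coordinates of $y$ gives $E_u|\varrho|=O(d^{-2})$. Markov's inequality yields (ii). $\square$

\subsection{Rules That Rest at the Optimum}

It was suggested in \cite{sym} that the rule might be tuned to reduce the instability that follows learning. There is a limit to what such tuning can achieve. Consider any rule $\Delta\Theta=\eta E[\Psi(\Theta,I,T)]$, local or not, where $\Theta$ contains the weights of both channels. We say that the rule {\it rests at the optimum} if $E\Psi=0$ for every state $\Theta$ and every finitely supported distribution of examples with $E[T\mid I]=O_\Theta(I)$.

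\head{Theorem 4:} A rule rests at the optimum if and only if $\Psi$ is linear in $T-O_\Theta(I)$ for each $\Theta$ and $I$. Consequently, if such a rule is run as a noisy learner within the size bounds of Section 3.2, it is subject to Theorem 2(ii).

\head{Proof:} Linearity is clearly sufficient. For the converse, fix $\Theta$ and a single input $I$, and regard $\Psi$ as a function of $e$. It has mean zero under every centered, finitely supported law of $e$. The point mass at $0$ gives $\Psi(0)=0$. The centered law on $e$ and $-te$ gives $\Psi(-te)=-t\Psi(e)$ for $t>0$. Applying this twice shows that $\Psi$ is homogeneous. The uniform law on $e$, $e'$, and $-e-e'$ then shows that $\Psi$ is additive. Finally, a linear update is a sum of $m$ terms of kind (a). $\square$

\section{Discussion}

\subsection{Learning Channels}

Random backpropagation and its skipped variant \cite{lillicrap,nokland,rbp} showed that transposed weights are unnecessary. Adaptive feedback brings the updates closer to those of BP \cite{amit,akrout}. The theory of these linear channels includes alignment \cite{refinetti}, convergence in linear and kernel regimes \cite{girotti,song}, and infinite-width limits \cite{bordelon}. Non-linear feedback has recently been proposed as a practical training method \cite{ndfa}. We know of no earlier learning guarantee for the machine (\ref{rule}), and of no earlier proof that a local rule without weight transport can be exponentially faster than noisy BP on every architecture.

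\subsection{Non-Linear Functions of the Targets}

It is well known that non-linear functions of the targets can reveal directions that correlations miss. This is the idea of sliced inverse regression \cite{li}, and Step 2 of Theorem 1 is a random-feature version of it. Step 1 is a step of Hebbian principal component analysis \cite{oja}. Transforming the labels yields algorithms that beat gradient descent on the squared loss \cite{ckm}. It also leads to the generative exponent \cite{dplb,dlb}, of which our order of decodability is a quantitative form. Networks can exploit it through the choice of loss \cite{joshi,zhang}, the reuse of batches \cite{lee}, or a designed gradient oracle \cite{chen}.

These works concern scalar targets, mostly with a fixed link function, and their polynomial bounds are much sharper than ours. The grid tasks raise a different obstacle. The useful non-linearity acts on an unknown combination of many outputs, so no transformation of individual outputs can supply it. It has to be learned, and the channel learns it with the same rule as the forward network.

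The use of a large step to create features follows \cite{dm,dls}. The hardness of a single periodic target for gradient methods is due to Shamir \cite{shamir}, and (\ref{fast}) is an estimate of that kind. The proof of Theorem 3' adapts the usual Hermite argument for statistical queries, as in \cite{dplb}.

\subsection{Limitations}

The latent dimensions are bounded, the polynomials have large degrees, and the guarantees cover the first $N$ steps. The lateral connections are strong, so the early steps are large. We prove nothing about the differential equations obtained in the limit of small steps.

The lower bounds concern averaged updates with noise. Some such hypothesis is needed, because mini-batch gradient descent at high precision, on a designed network, can simulate any efficient learner \cite{abbe}. Theorem 2 does not cover arbitrary losses that couple the outputs, or frozen channels that are both deep and wide. Theorem 4 shows that a non-linear rule must move away from some optimal states. It does not establish the particular instability observed in the simulations of \cite{sym}.

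\section{Conclusion}

Making the learning channel out of the same hardware as the forward network was proposed for reasons of physical economy. It also adds computational power. With noisy averaged updates, the resulting machine learns grid tasks in polynomial time, while backpropagation with any loss that is a sum over the outputs needs exponential resources. On Lipschitz tasks with one Gaussian latent variable and no added output noise, it matches every noisy Lipschitz rule up to a polynomial. The advantage on grid tasks requires a channel that is non-linear and adaptive, and that reaches a high gain. It is also incompatible with resting at the optimum under all noise. Whether a deep symmetric machine can obtain the same advantage with small steps remains open.

\end{document}
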